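# The Worst-Case Tolerated Error Between Orders of Approximate Value Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is approximately value equivalent (AVE) of order $k$ if its $k$-step Bellman updates are within $\epsilon$ of the true ones on given policies and functions. Grimm, Barreto and Singh showed that this guarantee transfers to multiples of $k$ when the functions are closed under Bellman updates. Under the same assumption, and in the worst case over finite MDPs, we determine exactly how guarantees transfer between orders.

Given positive tolerances at finitely many orders or mixtures of orders, the best tolerance at any other is the value of an explicit $\ell_1$ problem. Deterministic MDPs supply the matching lower bound. For fixed orders the value is a shortest-path distance, and one family of three-term inequalities describes all possible sequences of errors. For mixtures, the error need not transfer linearly: on bounded function sets, a mixture of one-step and two-step updates can turn $\epsilon$ into $\epsilon^{\alpha+o(1)}$ for any prescribed $\alpha\in[0,1]$. We also find the optimal constant for $\lambda$-returns and show that truncating them can destroy the guarantee.

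## 1 Introduction

A model-based agent need not use its model at the depth at which the model was checked. It may be trained on five-step predictions and then plan eight steps ahead. It may also be trained on a $\lambda$-return, which blends all depths. What does accuracy at some depths imply about the others?

Approximate value equivalence [7] makes this question precise. It groups models by the error of their $k$-step Bellman updates. It then compares two such classes through the *minimum tolerated error*, the least tolerance at which the second class contains the first. The known bound between finite orders requires the first order to divide the second [7, Proposition 3]. For other pairs, the general bound of [7, Proposition 1] does not depend on the model's accuracy.

We compute the worst case of the minimum tolerated error over finite environments and function sets closed under Bellman updates.

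- **A general formula.** Every valid bound between orders comes from an identity between power series in two variables. For positive tolerances, the cheapest identity gives the exact worst case (Theorem 1).
- **Fixed orders.** The formula becomes a shortest-path problem (Theorem 2). The bound of [7] is optimal for a single order. Several orders together give bounds that composing updates cannot, because shortest paths may step backwards. One family of inequalities accounts for all such bounds when the size of the functions is unrestricted (Theorem 3).
- **Mixed orders.** On bounded function sets, accuracy for an aperiodic mixture transfers to a fixed order linearly, with an explicit exponent, or not at all (Theorem 4). In particular, an implication can hold for exact value equivalence and yet have no approximate version that is linear in $\epsilon$.

Section 6 gives the consequences for planning. Proofs are in Appendix A.1.

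## 2 Background

An environment is a finite MDP with real rewards and a discount $\gamma\in(0,1)$, fixed throughout. A model is any MDP with the same states, actions and discount. For a stationary policy $\pi$, write $\mathcal T_\pi,\tilde{\mathcal T}_\pi$ for the Bellman operators of the environment and the model, and $v_\pi,\tilde v_\pi$ for their fixed points. Both operators are affine $\gamma$-contractions in the maximum norm $\|\cdot\|$.

For nonempty sets $\Pi$ of policies and $\mathcal V$ of functions of the state, the order-$k$ AVE class is

$$\mathcal M^k(\Pi,\mathcal V;\epsilon)=\{\tilde m:\ \|\tilde{\mathcal T}_\pi^kv-\mathcal T_\pi^kv\|\le\epsilon\ \text{ for all }\pi\in\Pi,\ v\in\mathcal V\}.$$

Call $\mathcal V$ *closed* if $\mathcal T_\pi v\in\mathcal V$ for all $\pi\in\Pi$ and $v\in\mathcal V$. For closed $\mathcal V$ and $k$ dividing $K$, Proposition 3 of [7] states that

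$$\mathcal M^k(\Pi,\mathcal V;\epsilon)\subseteq\mathcal M^K\Big(\Pi,\mathcal V;\ \epsilon\,\tfrac{1-\gamma^K}{1-\gamma^k}\Big).\tag{1}$$

## 3 Worst-case tolerated error

We first allow the number of updates to be random.

**Definition 1 (Mixed order).** A mixed order is a probability distribution $\mu=(\mu_k)_{k\ge1}$. We write $\mu(z)=\sum_k\mu_kz^k$ and $\mathcal T^\mu_\pi=\sum_k\mu_k\mathcal T^k_\pi$, and likewise for the model. A fixed order $k$ is identified with the point mass at $k$.

An *instance* consists of an environment, a model, a set $\Pi$ and a closed set $\mathcal V$. Its *error* at $\mu$ and its *radius* are

$$e_\mu=\sup_{\pi\in\Pi,\,v\in\mathcal V}\|\tilde{\mathcal T}^\mu_\pi v-\mathcal T^\mu_\pi v\|\qquad\text{and}\qquad\sup_{\pi\in\Pi,\,v\in\mathcal V}\|v-v_\pi\|.$$

For example, rewards in $[0,1]$ and functions with values in $[0,\frac1{1-\gamma}]$ give radius at most $\frac1{1-\gamma}$.

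**Definition 2 (Worst-case tolerated error).** Fix a finite nonempty set $D$ of mixed orders, with tolerances $\epsilon_\mu\ge0$. An instance is *admissible* if $e_\mu\le\epsilon_\mu$ for all $\mu\in D$. For a mixed order $\nu$ and $\rho\in[0,\infty]$, let $\mathcal E_\rho(\nu)$ be the supremum of $e_\nu$ over admissible instances of radius at most $\rho$.

When $D=\{k\}$, the number $\mathcal E_\rho(K)$ is the least tolerance that can be written on the right of (1) for all environments and closed sets of radius at most $\rho$.

To compute it, we let a variable $x$ stand for a model update and a variable $y$ for an environment update. For a real power series $h=\sum_{i,j\ge0}h_{ij}x^iy^j$ and $t\in(0,1]$, define

$$|h|_t=\sum_{i,j}|h_{ij}|\,\gamma^it^j,\qquad W=\{h:|h|_1<\infty\}.$$

These norms are submultiplicative. Put $\Delta\mu=\mu(x)-\mu(y)$, so that $|\Delta\mu|_1\le2$.

**Definition 3 (Certificate).** A certificate for $g\in W$ is an identity

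$$g=\sum_{\mu\in D}h_\mu\,\Delta\mu+R,\qquad h_\mu,R\in W,\qquad R(x,1)=0.$$

Its cost is $\sum_{\mu\in D}\epsilon_\mu|h_\mu|_1+\rho|R|_\gamma$. If $\rho=\infty$, we require $R=0$ and omit the last term. Let $N_\rho(g)$ be the infimum of the costs, or $\infty$ if there is no certificate.

**Theorem 1.** *Suppose all tolerances are positive. For every mixed order $\nu$ and every $\rho\in[0,\infty]$,*

$$\mathcal E_\rho(\nu)=N_\rho(\Delta\nu).$$

*The supremum defining $\mathcal E_\rho(\nu)$ is unchanged if the environment and the model must be deterministic and have one action.*

With one action, $\Pi$ contains every policy. Enforcing AVE for all policies therefore does not improve the worst case.

For $D=\{\mu\}$ and $\rho=\infty$ there is at most one certificate, so

$$\mathcal E_\infty(\nu)=\epsilon_\mu\left|\frac{\nu(x)-\nu(y)}{\mu(x)-\mu(y)}\right|_1,\tag{2}$$

read as $\infty$ when the quotient is not in $W$. This explains both features of (1). The quotient $(x^K-y^K)/(x^k-y^k)$ is a power series exactly when $k$ divides $K$, and its norm is then $(1-\gamma^K)/(1-\gamma^k)$.

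## 4 Relating fixed orders

Let $D$ consist of fixed orders, and put $B=\min_{k\in D}\epsilon_k/(1-\gamma^k)$. Form an undirected graph on $\{0,1,2,\dots\}\cup\{\infty\}$ with two kinds of edges:

- $\{i,i+k\}$, of length $\gamma^i\epsilon_k$, for each $i\ge0$ and $k\in D$;
- $\{i,\infty\}$, of length $\gamma^iB$, for each $i\ge0$.

Let $\bar d$ be the distance in this graph, and let $d_K$ be the distance in the subgraph induced on $\{0,\dots,K\}$.

**Theorem 2.** *For all tolerances $\epsilon_k\ge0$, all $K\ge1$ and all $\rho\in[0,\infty]$,*

$$\mathcal E_\rho(K)=\min\big\{d_K(0,K),\ \bar d(0,K)+2\gamma^K\rho\big\}.$$

For a single order, this shows that (1) is optimal and supplies the missing case.

**Corollary 1.** *If $D=\{k\}$ with tolerance $\epsilon$, then*

$$\mathcal E_\rho(K)=\begin{cases}\epsilon\,\dfrac{1-\gamma^K}{1-\gamma^k}&\text{if }k\text{ divides }K,\\[2mm] \epsilon\,\dfrac{1+\gamma^K}{1-\gamma^k}+2\gamma^K\rho&\text{otherwise.}\end{cases}$$

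Two orders give more than their sums. Take $D=\{k,k+1\}$ with a common tolerance $\epsilon$, and let $K=k+j$ with $2\le j\le k-1$. No composition of $k$-step and $(k+1)$-step updates has length $K$. However, the edges within $\{0,\dots,K\}$ form the single path $k,\,0,\,k+1,\,1,\dots,j-1,\,k+j,\,j$. Hence

$$\mathcal E_\infty(k+j)=\epsilon\,(1+2\gamma+\dots+2\gamma^{j-1}).$$

As $\gamma\to1$, the worst error at order $2k-1$ tends to $(2k-3)\epsilon$, while at order $2k$ it is at most $2\epsilon$.

More generally, for coprime orders $a$ and $b$, the Fine–Wilf theorem [4] says that a word of length at least $a+b-1$ with both periods is constant. Labelling vertices by their components shows that the subgraph is connected for $K\ge a+b-2$. All these orders therefore have bounds linear in the tolerances.

The next result shows that a path with one backward step accounts for every relation among the errors at fixed orders.

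**Theorem 3.** *Let $e_1,\dots,e_n$ be nonnegative reals, and put $e_0=0$. Some instance, with no restriction on its radius, has exactly these errors at orders $1,\dots,n$ if and only if*

$$e_{i+j+l}\le e_{i+j}+\gamma^i\,(e_j+e_{j+l})\qquad\text{for all }i,j,l\ge0\text{ with }i+j+l\le n.\tag{3}$$

The case $j=0$ is the composition inequality $e_{i+l}\le e_i+\gamma^ie_l$ used to prove (1). The cases $j>0$ are exactly what must be added to it.

## 5 Relating mixed orders

Now let $D=\{\mu\}$, where $\mu$ is *aperiodic*: its support has greatest common divisor one. The answer depends on the zeros of the divided difference

$$q(x,y)=\frac{\mu(x)-\mu(y)}{x-y}=\sum_k\mu_k\sum_{i+j=k-1}x^iy^j.$$

Since $|q|_1\le\frac1{1-\gamma}$, this function is continuous on $\mathbb B=\{(x,y)\in\mathbb C^2:|x|\le\gamma,\ |y|\le1\}$. If $q$ has zeros in $\mathbb B$, let $r$ be the least value of $|y|$ among them.

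**Theorem 4.** *Fix an aperiodic $\mu$, an order $K\ge1$ and a radius $0<\rho<\infty$. Let $E(\epsilon)$ denote $\mathcal E_\rho(K)$ for $D=\{\mu\}$ with tolerance $\epsilon>0$.*

1. ***(Linear)*** *If $q$ has no zero in $\mathbb B$, then as $\epsilon\downarrow0$ the ratio $E(\epsilon)/\epsilon$ increases to the finite limit $|(x^K-y^K)/\Delta\mu|_1$.*
2. ***(Power law)*** *If $\gamma\le r\le1$, then as $\epsilon\downarrow0$,*
$$E(\epsilon)=\epsilon^{\alpha+o(1)},\qquad\alpha=1-\frac{\log r}{\log\gamma}.$$
3. ***(No transfer)*** *If $r<\gamma$, then $\inf_{\epsilon>0}E(\epsilon)>0$.*

The regime and the exponent do not depend on $K$. When $\gamma<r<1$, exact equivalence at $\mu$ on a bounded closed set forces exact equivalence at every fixed order. Nevertheless, no inclusion of the form (1) holds, whatever constant multiplies $\epsilon$.

All three regimes occur for simple mixtures.

**Corollary 2.** *Let $D=\{\mu\}$ with tolerance $\epsilon>0$.*

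1. *For the $\lambda$-return $\mu_k=(1-\lambda)\lambda^{k-1}$, with $0\le\lambda<1$,*
$$\mathcal E_\infty(K)=\epsilon\cdot\frac{(1+\lambda)(1+\gamma\lambda)}{1-\lambda}\cdot\frac{1-\gamma^K}{1-\gamma}.$$
2. *If $\mu$ is supported on $\{1,\dots,n\}$ with $n\ge2$, and $0<\mu_1<n\mu_n\gamma^{n-1}$, then there is no transfer.*
3. *If $\mu(z)$ is injective on the open unit disc, then transfer is linear for every $\gamma$. This includes $\mu_k\propto1/k$ on $\{1,\dots,n\}$.*
4. *For $\alpha\in[0,1]$, the mixture of orders one and two with $\mu_1/\mu_2=\gamma+\gamma^{1-\alpha}$ has exponent $\alpha$.*

Truncating a $\lambda$-return at depth $n$ puts the remaining mass $\lambda^{n-1}$ on order $n$. Part 2 then applies whenever $n(\gamma\lambda)^{n-1}>1-\lambda$.

For example, take $\gamma=0.99$ and $\lambda=0.95$. The full return bounds the one-step error by $76\epsilon$. After truncation at any depth from $2$ to $100$, the worst-case error at each fixed order stays away from zero as $\epsilon\to0$. By part 3, harmonic weights avoid this at every depth.

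These statements concern the error of a mixed prediction. Enforcing a separate tolerance at each depth is the setting of Section 4.

## 6 Planning performance

A *depth-$\nu$ planner* at state $s$, with leaf function $v\in\mathcal V$, selects a policy $\hat\pi\in\Pi$ maximizing $\tilde{\mathcal T}^\nu_\pi v(s)$. Its regret is $\max_{\pi\in\Pi}\mathcal T^\nu_\pi v(s)-\mathcal T^\nu_{\hat\pi}v(s)$.

**Proposition 1.** *Suppose all tolerances are positive. Consider admissible instances of any radius in which $\Pi$ is the set of all stationary policies.*

1. *The supremum of the regret of a depth-$\nu$ planner is $2\,\mathcal E_\infty(\nu)$.*
2. *The supremum of $\|v_*-v_{\tilde\pi_*}\|$, where $\tilde\pi_*$ is optimal in the model, is $2\min_{\mu\in D}\epsilon_\mu/(1-\mu(\gamma))$.*

Part 2 is elementary and is included for contrast. For infinite-horizon planning, several orders give the same worst-case guarantee as the best one alone. At finite depth, two orders can give a finite guarantee where neither gives one separately.

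## 7 Related work

Value equivalence was introduced in [5] and is closely related to value-aware model learning [3]. Higher orders and the exact form of (1) appear in [6]. AVE classes, the minimum tolerated error and (1) are from [7]. Our upper bounds extend the telescoping argument used there.

Models that mix time scales go back to Sutton [16], and the Predictron [15] learns through mixed predictions. Tight bounds from one-step model errors are given in [9], and counterexamples for a multi-step reward loss in [8]. We know of no earlier determination of the optimal tolerance between orders.

Several of our tools come from elsewhere:

- The unweighted graphs on $\{0,\dots,K\}$ are the Fine–Wilf graphs of Castelli, Mignosi and Restivo; see [12].
- Inequality (3) is a weighted form of the rule defining Arf semigroups [13], which contain $a+b-c$ whenever they contain $a,b,c$ with $a,b\ge c$. The path shortening in its proof is the cancellation step of rainflow counting.
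- Describing optimal approximate identities by derivation costs is the theme of quantitative equational logic [10, 11]. Here the extremal objects must be finite MDPs.
- Divided differences are a standard way to compare functions of two operators [2].
- Injectivity of a transform of the gap distribution is the classical criterion for alias-free random sampling [14]. Identification of Markov chains observed at random times is studied in [17]. Theorem 4 concerns worst-case stability, which also depends on the zeros of $q$ with $\gamma<|y|\le1$.

## 8 Conclusion

For closed function sets, the worst-case relation between orders of AVE is given by the cheapest certificate. The known bound for multiples of one order cannot be improved. Combining orders gives further bounds, and mixing them can cost a power of $\epsilon$.

Our lower bounds choose the environment and the function set adversarially and do not limit the number of states. Better bounds may hold for a particular environment, a particular function set or a restricted class of models.

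## References

[1] J. W. Alexander. Functions which map the interior of the unit circle upon simple regions. *Annals of Mathematics*, 1915.

[2] M. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory*, 2003.

[3] A.-m. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.

[4] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. AMS*, 1965.

[5] C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

[6] C. Grimm, A. Barreto, G. Farquhar, D. Silver and S. Singh. Proper value equivalence. *NeurIPS*, 2021.

[7] C. Grimm, A. Barreto and S. Singh. Approximate value equivalence. *NeurIPS*, 2022.

[8] N. Jiang. A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946, 2024.

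[9] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. *RLC*, 2024.

[10] R. Mardare, P. Panangaden and G. Plotkin. Quantitative algebraic reasoning. *LICS*, 2016.

[11] D. Pandey. Metric preservation under approximate algebraic laws. arXiv:2610.24927, 2026.

[12] S. A. Rankin. Fine-Wilf graphs and the generalized Fine-Wilf theorem. *Integers*, 2013.

[13] J. C. Rosales, P. A. García-Sánchez, J. I. García-García and M. B. Branco. Arf numerical semigroups. *Journal of Algebra*, 2004.

[14] H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. *J. SIAM*, 1960.

[15] D. Silver et al. The Predictron: end-to-end learning and planning. *ICML*, 2017.

[16] R. S. Sutton. TD models: modeling the world at a mixture of time scales. *ICML*, 1995.

[17] F. Barsotti, Y. De Castro, T. Espinasse and P. Rochet. Estimating the transition matrix of a Markov chain observed at random times. arXiv:1405.0384, 2014.

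[18] I. Gelfand, D. Raikov and G. Shilov. *Commutative Normed Rings*. Chelsea, 1964.

## A Appendix

### A.1 Proofs

We begin with three lemmas that translate between instances and arrays of numbers. Each result of the main text is then recalled and proved.

For an array $F(i,j)$ indexed by $i,j\ge0$, write $F[h]=\sum_{i,j}h_{ij}F(i,j)$. Given $\rho<\infty$, call $F$ *feasible* if the following hold for all $i,j$:

- **(F1)** $|F(i,j)|\le C\gamma^i$ for some constant $C$.
- **(F2)** $|F[x^iy^j\Delta\mu]|\le\gamma^i\epsilon_\mu$ for every $\mu\in D$.
- **(F3)** $|F(i,j)-a_i|\le\gamma^{i+j}\rho$ for some sequence $(a_i)$.

By (F1), $F[\cdot]$ is a bounded linear functional on $W$. By (F3), $a_i=\lim_jF(i,j)$, so $|a_i|\le C\gamma^i$. Call $F$ *finite* if, for some $n$, we have $F(i,j)=0$ whenever $i>n$ and $F(i,j)=a_i$ whenever $j>n$.

**Lemma 1.** *In an admissible instance, fix $\pi\in\Pi$, $v\in\mathcal V$ and a state $s$. The array*

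$$F(i,j)=(\tilde{\mathcal T}_\pi^i\mathcal T_\pi^jv-\tilde v_\pi)(s)$$

*is feasible for every finite $\rho\ge\|v-v_\pi\|$. It satisfies $F[\Delta\nu]=(\tilde{\mathcal T}^\nu_\pi v-\mathcal T^\nu_\pi v)(s)$ for every $\nu$.*

*Proof.* The functions $\mathcal T_\pi^jv$ are uniformly bounded, so contraction gives (F1).

Put $w=\mathcal T_\pi^jv$, which lies in $\mathcal V$ by closure. The affine map $\tilde{\mathcal T}_\pi^i$ commutes with averages, so for every mixed order $\mu$,

$$F[x^iy^j\Delta\mu]=(\tilde{\mathcal T}_\pi^i\tilde{\mathcal T}_\pi^\mu w-\tilde{\mathcal T}_\pi^i\mathcal T_\pi^\mu w)(s).$$

Contraction gives (F2), and $i=j=0$ gives the last claim. Finally, (F3) holds with $a_i=(\tilde{\mathcal T}_\pi^iv_\pi-\tilde v_\pi)(s)$. □

**Lemma 2.** *Let $F$ be finite and feasible. There is a deterministic one-action instance of radius at most $\rho$ such that, for every mixed order $\nu$,*

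$$e_\nu=\sup_{i,j}\gamma^{-i}\,|F[x^iy^j\Delta\nu]|.$$

*In particular, the instance is admissible. It has a state $s_0$, never entered in the environment or the model, and a function $f\in\mathcal V$ with $(\tilde{\mathcal T}^\nu f-\mathcal T^\nu f)(s_0)=F[\Delta\nu]$.*

*Proof.* The states are the pairs in $\{0,\dots,n\}^2$ and an absorbing state with reward zero. Every pair outside the square denotes the absorbing state.

The environment moves from $(i,j)$ to $(i,j+1)$ with reward zero, so its value function is zero. The model differs only at the states $(i,0)$. From there it moves to $(i+1,0)$ with reward $\gamma^{-i}(a_{i+1}-a_i)$.

Define $f(i,j)=\gamma^{-i-j}(F(i,j)-a_i)$, which vanishes outside the square. The set $\mathcal V=\{\mathcal T^jf:j\ge0\}$ is closed, and (F3) bounds the radius by $\rho$. The model's rewards telescope, giving

$$\tilde{\mathcal T}^k\mathcal T^jf(i,0)=\gamma^{-i}\big(F(i+k,j)-a_i\big),\qquad \mathcal T^k\mathcal T^jf(i,0)=\gamma^{-i}\big(F(i,j+k)-a_i\big).$$

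Averaging the difference over $k\sim\nu$ gives $\gamma^{-i}F[x^iy^j\Delta\nu]$. From every other state, the environment and the model produce the same trajectory and rewards. Take $s_0=(0,0)$. □

**Lemma 3.** *If all tolerances are positive and $F$ is feasible, there are finite feasible arrays $F_n$ with $F_n[\Delta\nu]\to F[\Delta\nu]$.*

*Proof.* Let $G_n(i,j)$ equal $F(i,j)$ for $j\le n$ and $a_i$ for $j>n$. Then

$$|G_n(i,j)|\le C\gamma^i,\qquad|G_n(i,j)-F(i,j)|\le\rho\gamma^{i+n}.$$

Put $w_i=\max\{0,1-i/n\}$ and $H_n(i,j)=w_iG_n(i,j)$. This array is finite and satisfies (F1) and (F3). For $\mu\in D$,

$$H_n[x^iy^j\Delta\mu]=w_i\,G_n[x^iy^j\Delta\mu]+\sum_k\mu_k(w_{i+k}-w_i)\,G_n(i+k,j).$$

The absolute value is at most $\gamma^i(\epsilon_\mu+\eta_n)$, where

$$\eta_n=2\rho\gamma^n+\frac Cn\max_kk\gamma^k\to0.$$

Thus $F_n=H_n\cdot\min_{\mu\in D}\frac{\epsilon_\mu}{\epsilon_\mu+\eta_n}$ is feasible. The arrays $F_n$ are uniformly bounded and converge pointwise to $F$. Dominated convergence finishes the proof. □

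**Theorem 1.** *For positive tolerances, $\mathcal E_\rho(\nu)=N_\rho(\Delta\nu)$, and deterministic one-action instances suffice.*

*Proof. Upper bound.* Take the array of Lemma 1 and any certificate for $\Delta\nu$. By (F1) and (F2),

$$|F[h_\mu\Delta\mu]|\le\epsilon_\mu|h_\mu|_1.$$

The condition $R(x,1)=0$ says that $\sum_jR_{ij}=0$ for every $i$. For finite $\rho$, (F3) therefore gives

$$|F[R]|=\Big|\sum_{i,j}R_{ij}\big(F(i,j)-a_i\big)\Big|\le\rho|R|_\gamma.$$

For $\rho=\infty$ we have $R=0$. In both cases $|F[\Delta\nu]|$ is at most the cost of the certificate.

*Lower bound for $\rho<\infty$.* Fix $\mu\in D$. Since $|\mu(x)|_1=\mu(\gamma)<1$, the series $1-\mu(x)$ is invertible in $W$. Every $g\in W$ then has the certificate

$$h_\mu=-\frac{g(x,1)}{1-\mu(x)},\qquad R=g-h_\mu\Delta\mu.$$

Hence $N_\rho(g)\le C|g|_1$ for a constant $C$. Certificates can be added and scaled, so $N_\rho$ is a seminorm on $W$.

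By the Hahn–Banach theorem, there is a linear functional $L$ with $|L|\le N_\rho$ and $L(\Delta\nu)=N_\rho(\Delta\nu)$. Set $F(i,j)=L(x^iy^j)$. Because $L$ is bounded, (F1) holds and $L=F[\cdot]$. The one-term certificates give

$$N_\rho(x^iy^j\Delta\mu)\le\gamma^i\epsilon_\mu,\qquad N_\rho\big(x^i(y^j-y^{j'})\big)\le\rho\gamma^i(\gamma^j+\gamma^{j'}).$$

The first inequality yields (F2). The second shows that $F(i,\cdot)$ is Cauchy, and letting $j'\to\infty$ yields (F3). Lemmas 3 and 2 now give admissible deterministic one-action instances whose errors at $\nu$ approach $N_\rho(\Delta\nu)$.

*Lower bound for $\rho=\infty$.* Let $\Lambda=\sup_{\rho<\infty}N_\rho(\Delta\nu)$. We have shown that $\Lambda\le\mathcal E_\infty(\nu)\le N_\infty(\Delta\nu)$. It remains to prove $N_\infty(\Delta\nu)\le\Lambda$ when $\Lambda$ is finite.

For each integer $n\ge1$, choose a certificate whose cost at radius $n$ is at most $\Lambda+1/n$. Its remainder tends to zero coefficientwise as $n\to\infty$. The tolerances are positive, so the multipliers $h_\mu$ are bounded in $W$ and converge coefficientwise along a subsequence.

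Each coefficient of a product is a finite sum, so the limits satisfy $\Delta\nu=\sum_\mu h_\mu\Delta\mu$. By Fatou's lemma this certificate costs at most $\Lambda$. We have also shown that

$$\mathcal E_\infty(\nu)=\sup_{\rho<\infty}\mathcal E_\rho(\nu).\tag{4}$$

□

**Theorem 2.** *For fixed orders, $\mathcal E_\rho(K)=\min\{d_K(0,K),\ \bar d(0,K)+2\gamma^K\rho\}$.*

*Proof.* For fixed orders, (F2) reads

$$|F(i+k,j)-F(i,j+k)|\le\gamma^i\epsilon_k.\tag{5}$$

Call a function on vertices *Lipschitz* if its change across each edge is at most the length of that edge.

*Upper bound.* Take the array of Lemma 1 and put $\phi(i)=F(i,K-i)$. The error at order $K$ is $|\phi(K)-\phi(0)|$. By (5), $\phi$ is Lipschitz on $\{0,\dots,K\}$, so this error is at most $d_K(0,K)$.

Letting $j\to\infty$ in (5) gives $|a_{i+k}-a_i|\le\gamma^i\epsilon_k$. Since $a_i\to0$, summing along $i,i+k,i+2k,\dots$ gives $|a_i|\le\gamma^iB$. Thus $a$, extended by $a_\infty=0$, is Lipschitz on the whole graph. By (F3), $|\phi(i)-a_i|\le\gamma^K\rho$. The error is therefore also at most $\bar d(0,K)+2\gamma^K\rho$.

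*Lower bound.* Let $\rho<\infty$, and define

$$a_i=\bar d(0,i)-\bar d(0,\infty)\qquad(i\ge0),$$

$$\phi(i)=\min\{d_K(0,i),\ \bar d(0,i)+2\gamma^K\rho\}-\bar d(0,\infty)-\gamma^K\rho\qquad(0\le i\le K).$$

Both functions are Lipschitz on their domains, and $|a_i|\le\gamma^iB$. Since $d_K\ge\bar d$, we also have $|\phi(i)-a_i|\le\gamma^K\rho$.

Set $F(i,j)=\phi(i)$ if $i+j=K$, and $F(i,j)=a_i$ otherwise. Condition (5) only compares entries with the same index sum, so $F$ is feasible. Moreover, $F[x^K-y^K]=\phi(K)-\phi(0)$ is the claimed value.

If all tolerances are positive, apply Lemmas 3 and 2. Otherwise $B=0$, so $a=0$ and $F$ is finite, and Lemma 2 applies directly. The case $\rho=\infty$ follows by letting $\rho$ grow. □

**Corollary 1.** *For $D=\{k\}$, the value is $B(1-\gamma^K)$ if $k$ divides $K$, and $B(1+\gamma^K)+2\gamma^K\rho$ otherwise.*

*Proof.* With the convention $\gamma^\infty=0$, every edge $\{i,i'\}$ has length $B|\gamma^i-\gamma^{i'}|$. Hence $\bar d(0,K)\ge B(1-\gamma^K)$. If $k$ divides $K$, the path $0,k,\dots,K$ attains this bound within $\{0,\dots,K\}$.

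Otherwise every path from $0$ to $K$ visits $\infty$. Then $d_K(0,K)=\infty$ and $\bar d(0,K)=B(1+\gamma^K)$. □

**Theorem 3.** *The numbers $e_1,\dots,e_n$ are the errors of an instance if and only if they satisfy (3).*

*Proof.* Use the graph for $D=\{1,\dots,n\}$ with $\epsilon_k=e_k$.

*Necessity.* Apply Theorem 2 with $K=i+j+l$ to the walk $0,\ i+j,\ i,\ i+j+l$, omitting steps of size zero.

*Sufficiency.* We first show that (3) implies $d_K(0,K)=e_K$ for every $K\le n$. Among shortest paths from $0$ to $K$ within $\{0,\dots,K\}$, choose one with the fewest edges. Let its step sizes be $k_1,\dots,k_t$, and suppose that $t\ge2$.

By (3) with $j=0$, two consecutive steps in the same direction can be merged without increasing the length. So the directions alternate. The first and last steps go up, hence $t\ge3$.

The path stays in $\{0,\dots,K\}$, so $k_1\ge k_2$ and $k_t\ge k_{t-1}$. A smallest step among $k_2,\dots,k_{t-1}$ is therefore no larger than either neighbouring step. Read forwards or backwards, these three steps visit

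$$p,\quad p+i+j,\quad p+i,\quad p+i+j+l$$

for some $p,i,l\ge0$ and $j\ge1$. Their total length is $\gamma^p\big(e_{i+j}+\gamma^i(e_j+e_{j+l})\big)$. By (3), the direct edge from $p$ to $p+i+j+l$ is no longer. This contradicts the choice of path, so $t=1$ and $d_K(0,K)=e_K$.

Now fix $K\le n$. Put $F(i,K-i)=d_K(0,i)$ for $0\le i\le K$, and $F=0$ elsewhere. This array is finite, and it is feasible for large $\rho$. Lemma 2 gives an instance with error at most $e_k$ at each $k\le n$, and exactly $e_K$ at $K$.

Take the disjoint union of these $n$ instances, with the product of their function sets. This set is closed. The error at each order is the maximum over the components, as required. □

**Theorem 4.** *For aperiodic $\mu$ and $0<\rho<\infty$, transfer is linear if $q$ has no zero in $\mathbb B$, has exponent $\alpha=1-\log r/\log\gamma$ if $\gamma\le r\le1$, and fails if $r<\gamma$.*

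*Proof.* We use Wiener's lemma for power series [18]: if $|q|_t<\infty$ and $q$ has no zero on $\{|x|\le\gamma,\ |y|\le t\}$, then $|1/q|_t<\infty$. Write $p=(x^K-y^K)/(x-y)$.

*Step 1: the linear case.* If $q$ has no zero in $\mathbb B$, then $(x^K-y^K)/\Delta\mu=p/q$ lies in $W$. By Theorem 1, $E(\epsilon)/\epsilon$ is the worst-case tolerated error for tolerance $1$ and radius $\rho/\epsilon$. Equations (4) and (2) give part 1.

*Step 2: the upper bound in part 2.* If $r=\gamma$, it suffices that $E(\epsilon)\le E(1)<\infty$ for $\epsilon\le1$. Otherwise fix $t\in(\gamma,r)$. Put $g=p/q$ and $C=|g|_t$, which is finite by Wiener's lemma.

Let $h$ consist of the terms of $g$ of degree at most $n$ in $y$. Then

$$|h|_1\le Ct^{-n},\qquad|g-h|_\gamma\le C(\gamma/t)^n.$$

We correct $h$ so that the remainder vanishes at $y=1$. Set

$$u(x)=\frac{1-x^K}{1-\mu(x)}-h(x,1),\qquad R=x^K-y^K-(h+uy^m)\,\Delta\mu.$$

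Then $|u|_1\le\frac2{1-\gamma}+Ct^{-n}$, and $R\in W$ satisfies $R(x,1)=0$. As formal series, $R=(g-h-uy^m)\Delta\mu$. Therefore

$$|R|_\gamma\le2C(\gamma/t)^n+2\gamma^m|u|_1.$$

Letting $m\to\infty$ gives $E(\epsilon)\le C't^{-n}(\epsilon+\gamma^n)$, with $C'$ independent of $n$ and $\epsilon$. The choice $n=\lceil\log\epsilon/\log\gamma\rceil$ gives $E(\epsilon)=O(\epsilon^{1-\log t/\log\gamma})$. This exponent tends to $\alpha$ as $t\uparrow r$.

*Step 3: a lower bound from each zero.* Let $(x_0,y_0)\in\mathbb B$ be a zero of $q$, and put $\delta=|x_0^K-y_0^K|$. Choose $\theta\in[0,1]$ with $|y_0|\le\gamma^{1-\theta}$.

Consider a certificate $x^K-y^K=h\Delta\mu+R$ of cost $c$. It satisfies $|R|_\gamma\le c/\rho$ and $|R|_1\le2+2c/\epsilon$. Evaluating it at the zero and applying Hölder's inequality gives

$$\delta=|R(x_0,y_0)|\le|R|_\gamma^{1-\theta}\,|R|_1^\theta\le2(c+\epsilon)\,\rho^{\theta-1}\epsilon^{-\theta}.$$

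By Theorem 1,

$$E(\epsilon)\ge\tfrac12\,\delta\,\rho^{1-\theta}\epsilon^\theta-\epsilon.\tag{6}$$

If $\gamma<r<1$, take a zero with $|y_0|=r$ and let $\theta=\alpha<1$. Then $\delta\ge r^K-\gamma^K>0$, so $E(\epsilon)=\Omega(\epsilon^\alpha)$.

If $r=1$, take one state and one action, with $\mathcal V=\{v_\pi\}$. Raise the model's reward by $\epsilon(1-\gamma)/(1-\mu(\gamma))$. This gives $E(\epsilon)\ge\epsilon(1-\gamma^K)/(1-\mu(\gamma))$, which suffices because $\alpha=1$.

*Step 4: the cases $r\le\gamma$.* Take a zero $(x_0,y_0)\in\mathbb B$ with $|y_0|=r$. We claim that arbitrarily close to it there are zeros $(x,y)\in\mathbb B$ with $x^K\ne y^K$.

The function $q$ is holomorphic on the open unit bidisc. Also $q(x_0,\cdot)$ is not identically zero, because $\mu(z)$ is not constant. By Rouché's theorem, for every $x$ near $x_0$ the function $q(x,\cdot)$ has a zero near $y_0$.

If the claim failed, some $K$-th root of unity $\omega$ would satisfy $q(x,\omega x)=0$ for infinitely many $x$ with $|x|\le\gamma$, and hence identically. For $\omega=1$ this says that $\mu'(z)\equiv0$, which is false. For $\omega\ne1$ it says that $\mu(\omega z)\equiv\mu(z)$, which contradicts aperiodicity. This proves the claim.

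If $r=\gamma$, the claim lets us apply (6) with $\delta>0$ for every $\theta\in(0,1)$. This completes part 2. If $r<\gamma$, it lets us apply (6) with $\delta>0$ and $\theta=0$. Since $E$ is nondecreasing, part 3 follows. □

**Corollary 2.** *The four families of mixtures in Section 5 behave as stated.*

*Proof.*

1. Here $q=(1-\lambda)/\big((1-\lambda x)(1-\lambda y)\big)$, so
$$\frac{x^K-y^K}{\Delta\mu}=\frac{p-\lambda(x+y)p+\lambda^2xy\,p}{1-\lambda}.$$
The three terms in the numerator are homogeneous of different degrees, and each has coefficients of one sign. Their norms sum to $(1+\lambda)(1+\gamma\lambda)|p|_1$. Since $|p|_1=(1-\gamma^K)/(1-\gamma)$, equation (2) gives the result.

2. The mixture is aperiodic because $\mu_1>0$. The moduli of the $n-1$ roots of $\mu'(z)$ have product $\mu_1/(n\mu_n)<\gamma^{n-1}$. Some root $z$ therefore has $|z|<\gamma$. As $q(z,z)=\mu'(z)=0$, we get $r<\gamma$.

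3. An injective holomorphic function has nonvanishing derivative. Thus $\mu_1>0$, and $q$ has no zero in $\mathbb B$ with $|y|<1$. Suppose that $\mu(x)=\mu(y)$ with $|x|\le\gamma$ and $|y|=1$. The image of a small disc about $x$ is open, so it contains $\mu(ty)$ for $t<1$ close to $1$. This contradicts injectivity.

   The example follows from Alexander's theorem [1]: a polynomial $\sum_{k=1}^nb_kz^k$ with $b_1\ge2b_2\ge\dots\ge nb_n>0$ is injective on the open unit disc.

4. Here $q=\mu_2\,(\gamma+\gamma^{1-\alpha}+x+y)$. Among its zeros with $|x|\le\gamma$, the least value of $|y|$ is $\gamma^{1-\alpha}$, attained at $x=-\gamma$. □

**Proposition 1.** *The worst-case depth-$\nu$ regret is $2\mathcal E_\infty(\nu)$. The worst-case infinite-horizon loss is $2B$, where $B=\min_{\mu\in D}\epsilon_\mu/(1-\mu(\gamma))$.*

*Proof.*

1. The model's score of every policy is within $\mathcal E_\infty(\nu)$ of its true score. This gives the upper bound.

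   For the lower bound, the proof of Theorem 1 supplies instances from Lemma 2 whose signed error $\delta=(\tilde{\mathcal T}^\nu f-\mathcal T^\nu f)(s_0)$ approaches $\mathcal E_\infty(\nu)$. Take one such instance and a second copy with all rewards and functions negated. Merge the two copies of $s_0$.

   At the merged state, action 1 behaves as in the first copy. Action 2 behaves as in the second, with an extra reward $c$ in both the environment and the model. At all other states the actions coincide.

   Use all functions that equal some $v\in\mathcal V$ on the first copy and $-v$ on the second, with any value at $s_0$. This set is closed. Since $s_0$ is never entered, each signed error there is a convex combination of an original error and its negative. The new instance is therefore admissible.

   Put $\tau=\mathcal T^\nu f(s_0)$ and $c=2\tau+2\delta-\eta$, with $\eta>0$. For the leaf function $(f,-f)$, the model scores the two actions as $\tau+\delta$ and $\tau+\delta-\eta$. Their true scores are $\tau$ and $\tau+2\delta-\eta$. The planner takes action 1 and has regret at least $2\delta-\eta$. Let $\eta\to0$.

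2. For $v\in\mathcal V$, the functions $\mathcal T_\pi^jv\in\mathcal V$ converge to $v_\pi$. Hence $\|\tilde{\mathcal T}^\mu_\pi v_\pi-v_\pi\|\le\epsilon_\mu$ for every $\mu\in D$. The operator $\tilde{\mathcal T}^\mu_\pi$ is a $\mu(\gamma)$-contraction with fixed point $\tilde v_\pi$, so $\|\tilde v_\pi-v_\pi\|\le B$. As in [7, Proposition 2],
$$v_*\le\tilde v_{\pi_*}+B\le\tilde v_{\tilde\pi_*}+B\le v_{\tilde\pi_*}+2B.$$

   For the lower bound, take one state and two actions, and let $\mathcal V$ contain all functions. Put $b=(1-\gamma)B$ and let $0<\eta<2b$. Give the actions true rewards $0$ and $2b-\eta$, and model rewards $b$ and $b-\eta$. Then $e_\mu\le B(1-\mu(\gamma))\le\epsilon_\mu$ for every $\mu\in D$. The model prefers the first action, which loses $2B-\eta/(1-\gamma)$. Let $\eta\to0$. □
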